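# Shuffle-Execute: On the Latency of Randomly Ordered Blocks with Sparse Conflict Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When a blockchain executes conflicting transactions in block order, the block's creator can destroy parallelism by choosing a bad order. A cheap defense is to shuffle the block uniformly at random. We ask how much parallelism this recovers when the creator still chooses the transactions. With equal execution times and unboundedly many cores, the latency is the number of vertices on a longest increasing path in the randomly ordered conflict graph.

For $n$ transactions that access at most $k$ objects each, where $2\le k\le n/2$, we show that the worst-case ratio of expected to optimal latency is $\Theta((k^2n)^{1/3})$. Our main result classifies all proper minor-closed classes of conflict graphs. The worst-case expected latency of such a class is either $\Theta((\log n/\log\log n)^j)$ for an integer $j\ge0$, or $2^{(1+o(1))\sqrt{2\log_2 n}}$. An explicit family of series-parallel graphs determines which rate applies. Finally, a subgraph-closed class has worst-case expected latency $n^{o(1)}$ if and only if it is nowhere dense.

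## 1 Introduction

Replicas of a blockchain must serialize conflicting transactions in the same way. Many concurrent execution engines achieve this by following the order delivered by consensus [2, 3]. Hay and Friedman [1] showed that a block's creator can exploit this rule. If the conflict graph is a path, two steps suffice, yet listing the transactions along the path forces $n$ steps. They therefore propose to derive the schedule from a minimal coloring of the conflict graph.

A simpler remedy is to permute the block using shared randomness drawn after its contents are fixed. Choosing this order requires no knowledge of the conflicts. It also models the honest but uninformed creator discussed in [1]. That paper bounds the number of different concurrency levels that orders can produce and reports experiments on random graphs, but it does not bound the probability of a bad order.

On a path, shuffling reduces the latency from $n$ to about $\log n/\log\log n$. However, an attacker can submit many alternative transactions for each link of a chain, hoping that one of them lands in the right position. This leads to our question: *which conflict structures stay slow after a shuffle, and how slow can they be?*

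The general upper bounds we know of depend on the maximum degree or on the number of edges [4, 5]. One widely read object can make the maximum degree linear in $n$. For planar graphs of unbounded degree, these bounds give only $O(\sqrt n)$.

**Summary of Contributions.** We assume throughout that transactions are homogeneous, that cores are unbounded, and that the shuffle is uniform and independent of the block. Logarithms are to base 2.

1. If each transaction accesses at most $k$ objects, where $2\le k\le n/2$, the worst-case ratio of expected to optimal latency is $\Theta((k^2n)^{1/3})$ (Theorem 2).
2. We assign a *nesting depth* to every proper minor-closed class. If the depth is a finite number $j$, the worst-case expected latency is $\Theta((\log n/\log\log n)^j)$. Otherwise it is $2^{(1+o(1))\sqrt{2\log n}}$ (Theorem 3). The lower bounds hold for blocks whose optimal latency is at most 2.
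3. In particular, planar graphs have the rate $2^{(1+o(1))\sqrt{2\log n}}$, while pathwidth at most $w$ gives the exponent $j=\lceil w/2\rceil$ (Corollary 4).
4. Among subgraph-closed classes, shuffling guarantees expected latency $n^{o(1)}$ exactly for the nowhere dense ones (Theorem 10).

**Paper Roadmap.** §2 fixes the model and the graph-theoretic tools. Bounded read/write sets are treated in §3, minor-closed classes in §4, and nowhere dense classes in §5. We review related work in §6 and close with a discussion in §7. Two proofs are deferred to the appendices.

## 2 Background

### 2.1 Shuffled Blocks

We use the model of [1]. Two transactions *conflict* if they access a common object and at least one of them writes it. The *conflict graph* $G$ has a vertex for each transaction and an edge for each conflict. Every graph is a conflict graph, as one can use a separate object for each edge.

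A total order induces a schedule by directing every edge toward its later endpoint. For homogeneous transactions, the *latency* of this schedule is the largest number of vertices on a directed path. The optimal latency is the chromatic number $\chi(G)$ [1].

We generate a uniformly random order by giving the vertices independent uniform *labels* $x_v\in[0,1)$. A path is *increasing* if the labels increase along it.

**Definition (Shuffled Latency).** Let $D(G)$ be the largest number of vertices on an increasing path, and let $\mathrm{RLt}(G)=\mathbb E\,D(G)$. For a class $\mathcal C$, let $\mathrm{RLt}_{\mathcal C}(n)$ be the maximum of $\mathrm{RLt}(G)$ over all $G\in\mathcal C$ with at most $n$ vertices.

All classes are assumed to contain the one-vertex graph. Constants in bounds on $\mathrm{RLt}_{\mathcal C}$ may depend on $\mathcal C$. We write
$$\Lambda=\frac{\log n}{\log\log n}.$$

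### 2.2 Sparse Graph Classes

A *depth-$r$ minor* of $G$ is obtained by contracting disjoint connected subgraphs of radius at most $r$ and then taking a subgraph. Let $\nabla_r(G)$ be the largest ratio $|E(H)|/|V(H)|$ among these minors $H$. We allow $r=\infty$, which gives ordinary minors.

A minor-closed class is *proper* if it omits some graph. A class is *nowhere dense* if, for every finite $r$, some complete graph is not a depth-$r$ minor of any member. We use four known facts.

- **(F1)** On a proper minor-closed class, $\nabla_\infty$ is bounded [6].
- **(F2)** A minor-closed class that omits a planar graph has bounded treewidth [7].
- **(F3)** Let $\mathcal C$ be nowhere dense, and fix a finite $r$ and $\varepsilon>0$. For large $n$, every $G\in\mathcal C$ with at most $n$ vertices has $\nabla_r(G)\le n^\varepsilon$ [8, 9].
- **(F4)** Let $\mathcal C$ be subgraph-closed and not nowhere dense. Then, for some $r\ge0$, it contains every complete graph with each edge subdivided exactly $r$ times [8, 9].

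## 3 Bounded Read/Write Sets

**Lemma 1.** If an $n$-vertex graph $G$ has an orientation with out-degrees at most $d$, where $d\ge1$, then $\mathrm{RLt}(G)\le12(d^2n)^{1/3}$.

*Proof.* Fix such an orientation. Call a two-edge path *light* if at least one of its edges points away from its middle vertex. There are at most $2nd^2$ light paths. Every three-edge path contains one, centered at the tail of its middle edge.

The *span* of an increasing path is the difference between its last and first labels. Let $Y$ count the light paths that are increasing, in either direction, with span at most $\delta$. Each light path has this property with probability at most $\delta^2$, so $\mathbb EY\le2nd^2\delta^2$.

A longest increasing path contains $\lfloor(D-1)/3\rfloor$ edge-disjoint three-edge subpaths, and at most $1/\delta$ of them have span above $\delta$. Hence $D\le3+3/\delta+3Y$. Take $\delta=(d^2n)^{-1/3}$. ∎

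**Theorem 2 (Slowdown After Shuffling).** Let $2\le k\le n/2$. Among blocks of $n$ homogeneous transactions that access at most $k$ objects each, the maximum of $\mathrm{RLt}(G)/\chi(G)$ is $\Theta((k^2n)^{1/3})$, with absolute constants.

*Proof.* (*upper bound*) Direct each conflict toward a transaction that writes a shared object. The writers of one object form a clique, so all out-degrees are at most $k\chi(G)$. Apply Lemma 1 and divide by $\chi(G)$.

(*lower bound*) Let $m=\lfloor(k^2n/2)^{1/3}\rfloor$, so that $k\le m\le n/2$. Take $m$ *writers*, each writing its own object. Add $n-m$ *readers*, each reading an independent uniformly random set of $k$ of these objects. The conflict graph is bipartite.

In a random order, the writers cut the readers into $m+1$ groups whose sizes are exchangeable. Let $r=\lfloor n/(2m)\rfloor\ge n/(4m)$. The first $r$ positions contain no writer with probability at least $1-rm/n\ge1/2$. Thus each group has at least $r$ readers with probability at least $1/2$.

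Now fix the order, start a path at the first writer, and scan the $m-1$ inner groups. Whenever a reader in the current group conflicts with both the end of the path and the next writer, append that reader and that writer. The read sets of this group have not been examined before. So each of its readers succeeds independently with probability
$$p=\frac{k(k-1)}{m(m-1)}\ge\frac{k^2}{2m^2}.$$
Since $pr\ge k^2n/(8m^3)\ge1/4$, the expected number of extensions is at least $(m-1)(1-e^{-1/4})/2$. Some fixed choice of read sets therefore has $\mathrm{RLt}(G)=\Omega(m)$. ∎

## 4 Minor-Closed Conflict Graphs

### 4.1 Necklaces and Nesting Depth

A chain can survive a shuffle if its links have many alternatives, and each alternative may itself be such a chain. The following graphs describe this nesting.

**Definition (Necklace).** The graph $N_1(s,b)$ is a path with $2s+1$ edges, called its *spine*. The ends of the spine are its *terminals*. To obtain $N_{j+1}(s,b)$, start from such a spine and replace each of its $s$ even-numbered edges by a *bundle* of $b$ copies of $N_j(s,b)$. These copies have the ends of the replaced edge as terminals and are otherwise disjoint. We write $N_j(t)=N_j(t,t)$.

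The *interior* of a necklace, or of a subdivision of one, is the set of its vertices other than its two terminals. Necklaces are series-parallel, and hence planar of treewidth at most 2. By induction, they are bipartite with their terminals on opposite sides.

**Definition (Nesting Depth).** The *nesting depth* $\nu(\mathcal C)$ of a minor-closed class is the supremum of all $j\ge1$ such that $N_j(t)\in\mathcal C$ for every $t$. It is $0$ if there is no such $j$.

**Theorem 3 (Classification).** Let $\mathcal C$ be a proper minor-closed class.

(a) If $\nu(\mathcal C)=j<\infty$, then $\mathrm{RLt}_{\mathcal C}(n)=\Theta(\Lambda^j)$.

(b) If $\nu(\mathcal C)=\infty$, then
$$\sqrt{2\log n}-O(\log\log n)\ \le\ \log\mathrm{RLt}_{\mathcal C}(n)\ \le\ \sqrt{2\log n}+O\big((\log n)^{1/4}\log\log n\big).$$

Both lower bounds are attained by bipartite graphs.

If $\nu(\mathcal C)=0$, the class omits a path, so its latency is bounded. The other cases follow from Lemmas 5, 6, 8 and 9 below.

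**Corollary 4.** For fixed $w$, the worst-case expected latencies are as follows.

| Class | $\mathrm{RLt}_{\mathcal C}(n)$ |
|---|---|
| forests; outerplanar graphs | $\Theta(\Lambda)$ |
| pathwidth at most $w$, for $w\ge1$ | $\Theta(\Lambda^{\lceil w/2\rceil})$ |
| planar graphs; treewidth at most $w$, for $w\ge2$ | $2^{(1+o(1))\sqrt{2\log n}}$ |

The nesting depths of these classes are computed in Appendix B.

### 4.2 Blocks That Survive a Shuffle

**Lemma 5.** If $\mathcal C$ is minor-closed and $\nu(\mathcal C)\ge j\ge1$, then bipartite members of $\mathcal C$ give $\mathrm{RLt}_{\mathcal C}(n)=\Omega(\Lambda^j)$.

*Proof.* Let $s=\lfloor c\Lambda\rfloor$ for a small constant $c=c(j)>0$. Put $m=2s+1$ and $b=\lceil n^{1/(2j)}\rceil$. Let $G$ consist of $b$ disjoint copies of $N_j(s,b)$. This bipartite graph is a minor of $N_j(t)$ for large $t$. For large $n$, it has at most $2(mb)^j\le n$ vertices.

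Put $g_i=\frac12(2m)^{-i}$. Consider a copy at nesting level $i<j$, where the outermost copies have level $0$. Call it *good* if the labels increase along its spine by at least $g_{i+1}$ at every step.

Suppose that its terminals satisfy $x_v-x_u\ge g_i$. Cut $[x_u,x_v]$ into $2m-1$ equal parts. The copy is good if its $m-1$ inner spine vertices fall, in order, into the even-numbered parts. This has probability at least $g_j^m$. At level $0$, the condition on the terminals holds with probability $1/8$. For small enough $c$, we have
$$p:=g_j^m/8\ge n^{-1/(4j)}.$$

Select a good outermost copy, then a good copy in each of its bundles, and so on. Each selection examines $b$ copies through labels that have not been exposed, so it fails with probability at most $e^{-pb}$. There are at most $m^j$ selections. With probability $1-o(1)$ they all succeed, and they give an increasing path with at least $s^j$ edges. ∎

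**Lemma 6.** If $\mathcal C$ is minor-closed and $\nu(\mathcal C)=\infty$, then bipartite members of $\mathcal C$ give $\log\mathrm{RLt}_{\mathcal C}(n)\ge\sqrt{2\log n}-O(\log\log n)$.

*Proof.* Fix $j\ge2$, and let $G_0$ be an edge $uv$. For $1\le i\le j$, obtain $G_i$ by replacing every edge of $G_{i-1}$ with $b_i=8j^22^i$ parallel two-edge paths. The graph $G_j$ is bipartite. For large $t$, contracting all odd-numbered spine edges in $N_{j+1}(2,t)$, at every level, gives a graph containing $G_j$. Hence $G_j\in\mathcal C$.

The graph $G_j$ is connected and has $\prod_i2b_i=2^{j(j+1)/2}(16j^2)^j$ edges. We can therefore take $j=\sqrt{2\log n}-O(\log\log n)$ while using at most $n$ vertices.

For $i\le j$, put
$$g_i=\frac14\Big(\frac{1-1/j}{2}\Big)^i\ge2^{-i-4}.$$
With probability $9/32$, we have $x_v-x_u\ge g_0$. Suppose that $G_{i-1}$ has an increasing path with $2^{i-1}$ edges, each of span at least $g_{i-1}$. A new middle vertex splits such an edge into two steps of span at least $g_i$ with probability at least
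$$g_{i-1}-2g_i=g_{i-1}/j\ge j/b_i.$$
So all $b_i$ candidates fail with probability at most $e^{-j}$.

Fewer than $2^j$ edges are split in total. Thus $D(G_j)>2^j$ with probability at least $\frac9{32}(1-(2/e)^j)$. ∎

### 4.3 An Upper Bound for All Proper Minor-Closed Classes

An increasing path passes from one interval of labels to the next along an edge. By symmetry, the expected number of connections between two disjoint intervals does not depend on whether they are adjacent. Many connections between adjacent intervals would thus give many connections among all intervals, and hence a dense minor. The next lemma makes this precise.

Let $G$ have at most $n$ vertices. For an interval $I\subseteq[0,1)$, let $G_I$ be the subgraph induced by the vertices with labels in $I$. For real $\ell>0$ and $|I|=\delta$, define
$$M(\ell,\delta)=\frac1\delta\,\mathbb E\big[\text{number of components of $G_I$ containing an increasing path with at least $\ell$ vertices}\big].$$
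Counting vertices and pairs of vertices gives
$$M(\ell,\delta)\le n,\qquad\text{and}\qquad M(\ell,\delta)\le n^2\delta\quad\text{if }\ell>1.\tag{1}$$

**Lemma 7 (Doubling).** Cut an interval $I$ of length $\delta\le1/2$ into $K$ equal *slots*. Let $\ell>0$, let $h\ge0$ be an integer, and let $R\in\mathbb N\cup\{\infty\}$. Consider the increasing paths of $G_I$ that have at most $R$ vertices in total and at least $\ell$ vertices in each of some $2^h$ slots. Let $Y$ be the number of components of $G_I$ containing such a path. Then
$$\mathbb EY\le\delta\,(4K\delta\nabla)^h\,n,$$
where $\nabla=\nabla_{hR}(G)$ for finite $R$ and $\nabla=\nabla_\infty(G)$ otherwise. If $R=\infty$, the factor $n$ can be replaced by $M(\ell,\delta/K)$.

*Proof.* A *window* is an interval $J$ of length $a\delta/K$, with $a\in\{1,\dots,K\}$, placed anywhere in $[0,1)$ and cut into $a$ equal slots. Let $\mathcal P_i(J)$ be the family of paths described in the lemma, with $J$ and $i$ in place of $I$ and $h$.

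Put $r_i=(i+1)R$. Let $X_i(J)$ be a smallest vertex set of $G_J$ such that every vertex of every path in $\mathcal P_i(J)$ is within distance $r_i$ of it in $G_J$. For $R=\infty$, this means lying in a component that meets the set. Among the smallest sets, take the lexicographically first. Define
$$m_i=\max_J\ \mathbb E|X_i(J)|\,/\,|J|.$$
Then $\mathbb EY\le\delta m_h$ and $m_0\le n$. If $R=\infty$, counting components slot by slot gives $m_0\le M(\ell,\delta/K)$. It remains to prove that $m_{i+1}\le4K\delta\nabla m_i$ for $i<h$.

(*cells*) Assign each vertex within distance $r_i$ of $X_i(J)$ to its nearest member of $X_i(J)$, breaking ties by a fixed order of $V(G)$. This produces $|X_i(J)|$ disjoint connected *cells* of radius at most $r_i$.

For disjoint windows $J,J'$ of lengths $\alpha,\beta$, count the pairs consisting of a cell of $J$ and a cell of $J'$ that are joined by an edge. Each vertex independently falls into $J$ with probability $\alpha$, or into $J'$ with probability $\beta$, at a uniform offset. The cells are determined by these outcomes. Hence the expected count, denoted $e(\alpha,\beta)$, does not depend on the positions of the windows.

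(*sparsity*) Place $p=\lfloor1/(2\alpha)\rfloor\ge1/(4\alpha)$ disjoint windows of length $\alpha$ in $[0,1/2)$. Place $p'=\lfloor1/(2\beta)\rfloor\ge1/(4\beta)$ disjoint windows of length $\beta$ in $[1/2,1)$. Contracting all their cells gives a depth-$r_i$ minor of $G$, which has at most $\nabla$ edges per vertex. Taking expectations,
$$pp'\,e(\alpha,\beta)\le\nabla(p\alpha+p'\beta)m_i\le\nabla m_i.$$
Therefore $e(\alpha,\beta)\le16\alpha\beta\nabla m_i$.

(*concatenation*) Every $P\in\mathcal P_{i+1}(J)$ splits at some slot boundary into a member of $\mathcal P_i(J')$ and a member of $\mathcal P_i(J'')$, where $J=J'\sqcup J''$. The edge between the two parts joins a cell of $J'$ to a cell of $J''$. All of $P$ is within distance $r_i+R=r_{i+1}$ of the center of the first cell.

Thus one center for each boundary and each adjacent pair of cells gives a candidate for $X_{i+1}(J)$. There are fewer than $K$ boundaries, and $|J'||J''|\le|J|^2/4$. So $\mathbb E|X_{i+1}(J)|\le4K|J|^2\nabla m_i$. Dividing by $|J|$ and using $|J|\le\delta$ finishes the proof. ∎

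**Lemma 8.** Every proper minor-closed class satisfies the upper bound in Theorem 3(b).

*Proof.* By (F1), $\nabla_\infty(G)\le c$ for a constant $c\ge1$. Let $n$ be large.

(*recurrence*) Cut an interval of length $\delta\le1/2$ into $2^k$ slots. Take an increasing path in it with at least $\ell$ vertices, and let $c_1\ge c_2\ge\cdots$ be its numbers of vertices in the slots. Since $\ell\le\sum_{h=0}^k2^hc_{2^h}$, some $h\le k$ has $c_{2^h}\ge\ell/(2^h(k+1))$. Lemma 7 with $R=\infty$ gives
$$M(\ell,\delta)\le\sum_{h=0}^k(4c\,2^k\delta)^h\ M\Big(\frac{\ell}{2^h(k+1)},\frac{\delta}{2^k}\Big).\tag{2}$$

(*scales*) Put $\varepsilon=(\log\log n)/(\log n)^{1/4}$ and $\theta=1-2\varepsilon$. Define
$$u_0=\lceil1/\varepsilon\rceil,\qquad k_i=\lfloor\varepsilon u_i\rfloor,\qquad u_{i+1}=u_i+k_i,\qquad\delta_i=2^{-u_i}.$$
Let $\tau$ be the first index with $u_\tau\ge4\log n$, and let $Z=\prod_{i<\tau}(k_i+1)$. Since $u_{i+1}\ge(1+\varepsilon/2)u_i$, we have $\tau=O(\varepsilon^{-1}\log\log n)$. Consequently,
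$$\log Z=O\big((\log n)^{1/4}\log\log n\big).$$

Apply (2) successively with $k_0,\dots,k_{\tau-1}$. This gives $Z$ terms, indexed by the sequences $(h_i)$ with $0\le h_i\le k_i$. We have $k_i-u_i=2k_i-u_{i+1}\le-\theta u_{i+1}$, and $\log(4c)\le\theta u_0$ for large $n$. Hence
$$\log(4c\,2^{k_i}\delta_i)\le-\theta(u_{i+1}-u_0)\le-\theta(h_0+\dots+h_i).$$
Write $H=\sum_ih_i$. Since $\sum_ih_i(h_0+\dots+h_i)\ge H^2/2$, the term indexed by $(h_i)$ is at most
$$2^{-\theta H^2/2}\,M\big(\ell/(2^HZ),\,\delta_\tau\big).$$

(*tail bound*) Set $\ell=Z2^y$ with $y>0$. Use the first bound in (1) when $H\ge y$, and the second when $H<y$. This gives
$$M(Z2^y,\delta_0)\le Z\big(n2^{-\theta y^2/2}+n^{-2}\big).$$
Partition $[0,1)$ into intervals of length $\delta_0$. If $D\ge\ell/\delta_0$, one of them contains an increasing path with at least $\ell$ vertices. Thus $\Pr[D\ge\ell/\delta_0]\le M(\ell,\delta_0)$.

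Let $y_0=\sqrt{2\log(nZ)/\theta}$ and $A=Z2^{u_0+y_0}$. For large $n$, we have $\theta y_0\ge2$ and $Z\le n$. Taking $y=y_0+\log z$ yields
$$\Pr[D\ge Az]\le z^{-2}+1/n\qquad\text{for all }z\ge1.$$
Since $D\le n$, integration gives $\mathbb ED\le2A+1$. Finally, $\log A=\sqrt{2\log n}+O((\log n)^{1/4}\log\log n)$. ∎

### 4.4 Finite Nesting Depth

**Lemma 9.** Let $j,t\ge1$. If a minor-closed class $\mathcal C$ omits $N_{j+1}(t)$, then $\mathrm{RLt}_{\mathcal C}(n)=O(\Lambda^j)$.

The proof appears in Appendix A. Its idea is that, in a graph of bounded treewidth, a family of increasing paths with probability $n^{-O(1)}$ has only $O(\Lambda)$ common vertices. Between these vertices, a suitable subfamily offers many alternative routes. Repeating this argument inside the alternatives builds one level of a necklace for each factor of $\Lambda$ in the path length.

## 5 Nowhere Dense Conflict Graphs

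The Doubling Lemma also locates the boundary between polynomial and subpolynomial latency.

**Theorem 10.** A subgraph-closed class $\mathcal C$ has $\mathrm{RLt}_{\mathcal C}(n)=n^{o(1)}$ if and only if it is nowhere dense. Otherwise, $\mathrm{RLt}_{\mathcal C}(n)=\Omega(n^c)$ for some $c>0$.

*Proof.* (*nowhere dense*) Fix $\eta\in(0,1)$ and put
$$h=\lceil8/\eta\rceil,\quad\tau=\lceil12/\eta\rceil,\quad R=2^{h\tau}+1,\quad K=\lceil n^{\eta/4}\rceil.$$
By (F3), $\nabla_{hR}(G)\le K/4$ for large $n$. For $0\le i\le\tau$, partition $[0,1)$ into *level-$i$ intervals* of length $K^{-i-3}$.

For $i<\tau$, call level $i$ *bad* if some increasing path with at most $R$ vertices lies in one level-$i$ interval and meets at least $2^h$ intervals of level $i+1$. Apply Lemma 7 with $\ell=1$ and sum over the level-$i$ intervals. Since $4K\delta\nabla\le1/K$, level $i$ is bad with probability at most $nK^{-h}\le1/n$. Also, the probability that some two vertices share a level-$\tau$ interval is at most $n^2K^{-\tau}\le1/n$.

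Suppose that none of these events occurs. By downward induction, an increasing path with at most $R$ vertices inside a level-$i$ interval has at most $2^{h(\tau-i)}$ vertices. So no level-$0$ interval contains an increasing path with $R$ vertices, and $D\le K^3R$. Therefore $\mathrm{RLt}(G)\le K^3R+\tau+1=O(n^\eta)$.

(*not nowhere dense*) Take $r$ from (F4), and let $G$ be $K_m$ with every edge subdivided $r$ times. It has at most $(r+1)m^2$ vertices. Cut $[0,1)$ into $T=\lfloor m^{1/(r+2)}\rfloor$ equal slots.

Fix an original vertex $v$ and an index $i\le T-r-1$. Call another original vertex $v'$ a *successor* of $(v,i)$ if the $r+1$ vertices after $v$ on the subdivided edge $vv'$ fall, in order, into slots $i+1,\dots,i+r+1$. These events are independent for different $v'$. So $(v,i)$ has no successor with probability at most $\exp(-(m-1)T^{-r-1})$.

With probability $1-o(1)$, all of the at most $mT$ pairs have successors and some original vertex lies in the first slot. Following successors gives $D\ge T-r$. Hence $\mathrm{RLt}_{\mathcal C}(n)=\Omega(n^{1/(2r+4)})$. ∎

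## 6 Related Work

The scheduling model and the ordering attack are due to Hay and Friedman [1], who also examined random orders experimentally. Hay, Biton and Friedman [13] later measured the gap between conflict chains and colorings in Solana's blocks.

The closest analyses come from parallel graph coloring, where $D(G)$ governs the running time of the Jones–Plassmann algorithm. Jones and Plassmann [4] proved $\mathrm{RLt}(G)=O(\Lambda)$ for bounded degree. The analysis of Hasenplaugh et al. [5] gives $O(\Delta+\Lambda\log\Delta)$ for maximum degree $\Delta\ge2$, as well as a bound of order $\sqrt{|E|}$. Besta et al. [14] obtain bounds in terms of degeneracy, but for an order computed from the graph, with random tie-breaking. The examples of Theorem 2 are $k$-degenerate, so no such polylogarithmic bound holds for a uniform order. The dependency depth of the random greedy independent set algorithm [15] is a different quantity, since that algorithm discards vertices as it proceeds.

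Long increasing paths have also been studied in random graphs [16] and, as accessibility percolation, in trees and hypercubes [17, 18]. Those works fix the host graph or its distribution, whereas we take the worst case over a class. Results of a similar form are known for other parameters. Examples are the growth of weak coloring numbers in minor-closed classes [19] and a characterization of nowhere denseness by poset dimension [20].

Several of our tools are borrowed. The graphs of Lemma 6 are a variant of the recursive diamond graphs [21]. Appendix A uses the spread lemma of Alweiss, Lovett, Wu and Zhang [11], in the form proved by Frankston, Kahn, Narayanan and Park [10]. Its repeated extraction of clusters follows the spread approximation method of Kupavskii and Zakharov [12]. Closing a set of tree nodes under lowest common ancestors is a standard device; see, for example, [22].

## 7 Discussion

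Shuffling takes the order away from a block's creator, but the choice of transactions remains an effective attack. With two accesses per transaction, the creator can still force an expected slowdown of order $n^{1/3}$. This supports the proposal of [1] to compute the schedule from the conflicts.

For subgraph-closed classes, polynomial latency requires short subdivisions of large cliques. Within a proper minor-closed class, the rate is determined by how deeply alternative routes can be nested. These are asymptotic worst-case statements, and we do not claim that deployed workloads belong to such classes.

Theorem 3(b) determines the leading term of the exponent, including its constant, but leaves the second-order term open. We have also not treated heterogeneous execution times, or a creator who can choose among several shuffles.

## Appendix A: Proof of Lemma 9

Necklaces are planar, so by (F2) all graphs in $\mathcal C$ have treewidth at most some constant $w$. Fix $G\in\mathcal C$ with at most $n$ vertices. Throughout, $n$ is large in terms of all constants.

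### A.1 Two Tools

**Lemma 11 (Few Visiting Orders).** There is a constant $B=B(w)$ such that, for every set $S$ of $s\ge1$ vertices, the paths of $G$ that contain $S$ visit it in at most $B^s$ different orders.

*Proof.* Root a tree decomposition of width at most $w$. For each vertex of $S$, mark a node whose bag contains it. Close the marked set under lowest common ancestors, which leaves at most $2s$ marked nodes. Each component of unmarked nodes then has at most two marked neighbors. If it has two, one is the nearest marked proper ancestor of the other.

Let $S^+$ be the union of the marked bags. Define a graph $H$ on $S^+$ by joining $u$ and $v$ whenever $G$ has a $u$–$v$ path with no inner vertex in $S^+$. For such a pair, either $u$ and $v$ share a marked bag, or both occur in the bags of one component of unmarked nodes. In the second case, each also occurs in the bag of a marked neighbor of that component.

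So every edge of $H$ lies within a marked bag, or within the union of a marked bag and the bag of its nearest marked proper ancestor. Hence $|E(H)|\le4s(w+1)^2$. A path of $G$ through $S$ induces a path of $H$, whose edge set and direction determine the order of $S$. Thus $B=2^{4(w+1)^2+1}$ suffices. ∎

A random set $A$ is *$q$-spread* if $\Pr[T\subseteq A]\le q^{|T|}$ for every set $T$. We use the following form of [10, Theorem 1.1]. It follows because a family supporting a $q$-spread distribution has fractional expectation-threshold at most $q$.

> There is an absolute constant $\kappa$ with the following property. Let $A$ be a $q$-spread random subset of a finite set, always of size at most $m$, where $m\ge2$. Keep each element of the ground set independently with probability $p=\kappa q\log m\le1$. With probability at least $1/2$, the kept elements contain a possible value of $A$.

**Lemma 12 (Disjoint Choice).** Let $A_1,\dots,A_N$ be $q$-spread random vertex sets of size at most $m$, where $m\ge2$. Suppose that $q'=2N(N+1)\kappa q\log m\le1$. Then one can randomly choose pairwise disjoint possible values of $A_1,\dots,A_N$ so that their union is $q'$-spread.

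*Proof.* Put $p=(N+1)\kappa q\log m$. Color the vertices independently, using each of the colors $1,\dots,N$ with probability $p$ and otherwise leaving a vertex uncolored. Each color class stochastically dominates the union of $N+1$ independent samples from the statement above. So class $i$ fails to contain a possible value of $A_i$ with probability at most $2^{-N-1}$.

All classes therefore succeed with probability at least $1/2$. Condition on this event and choose a value inside each class. A nonempty set $T$ lies in the union with probability at most $2(Np)^{|T|}\le(q')^{|T|}$. ∎

### A.2 Clusters of Increasing Paths

Let $L=\lceil C_0\Lambda^j\rceil$, where $C_0$ is a constant chosen at the end. Fix an enumeration of the directed paths of $G$ with $L$ edges. Whenever $D(G)>L$, select the first increasing one.

For a family $\mathcal F$ of these paths, its *weight* $\mu(\mathcal F)$ is the probability that a member of $\mathcal F$ is selected. We discard paths of weight zero. Write $\mathcal F[S]$ for the members that contain the vertex set $S$, and $P[u,v]$ for the subpath of $P$ from $u$ to $v$. If the selected path contains $S$, the labels order $S$ in one of the ways counted in Lemma 11. Hence
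$$\mu(\mathcal F[S])\le B^s/s!\le(eB/s)^s\qquad\text{for }|S|=s\ge1.\tag{3}$$

From now on, let $q=\Lambda^{-1/5}$.

**Definition (Cluster, Gap, Chain).** The *core* of a nonempty family $\mathcal F$ is the set $S$ of vertices common to all its paths.

- The family is a *cluster* if $\mu(\mathcal F[T])\le q^{|T|}\mu(\mathcal F)$ for every $T$ disjoint from $S$.
- An *$\ell$-gap* is a pair $(u,v)$ of core vertices such that, in every $P\in\mathcal F$, the vertex $u$ precedes $v$, and $P[u,v]$ has at least $\ell$ edges and no inner vertex in $S$.
- An *$\ell$-chain from $u$ to $v$* is a sequence of $\ell$-gaps $(a_1,b_1),\dots,(a_t,b_t)$ such that $u,a_1,b_1,\dots,a_t,b_t,v$ are distinct and occur in this order on every $P\in\mathcal F$.

**Lemma 13 (Extraction).** For every $a>0$ there are constants $a',c$, depending only on $a,t,w$, with the following property. Suppose that $\mu(\mathcal F)\ge n^{-a}$, and that every $P\in\mathcal F$ has a subpath $P[u,v]$ with at least $\ell\ge4t+2$ edges. Then $\mathcal F$ contains a cluster of weight at least $n^{-a'}$ that has an $\ell/(c\Lambda)$-chain from $u$ to $v$.

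*Proof.* In each path, choose $t$ vertex-disjoint *segments* strictly inside $P[u,v]$, each with at least $\ell/(2t)$ edges. By pigeonholing on their endpoints, listed in path order, we get a subfamily $\mathcal F_0$ of weight at least $n^{-a-2t}$ in which these endpoints are fixed.

(*first core*) Choose $S_1$ to maximize $\mu(\mathcal F_0[S_1])\Lambda^{|S_1|/2}$. Put $\mathcal F_1=\mathcal F_0[S_1]$ and $s=|S_1|$. By maximality, $S_1$ contains all segment endpoints, and
$$\mu(\mathcal F_1[T])\le\Lambda^{-|T|/2}\mu(\mathcal F_1)\qquad\text{if }T\cap S_1=\emptyset.\tag{4}$$
Comparing $S_1$ with the empty set and using (3), we also get
$$n^{-a-2t}\le\mu(\mathcal F_1)\Lambda^{s/2}\le(eB\Lambda^{1/2}/s)^s.$$
If $s\ge\Lambda$, the right side is at most $\Lambda^{-s/4}$. Hence $s=O(\Lambda)$ in all cases. Since $\Lambda^\Lambda\le n$, it follows that $\mu(\mathcal F_1)\ge n^{-O(1)}$.

In each path, $S_1$ cuts every segment into at most $s$ pieces. Replace each segment by a longest piece. The new endpoints have at most $s^{2t}\le\Lambda^{4t}$ possible values. Fixing them gives $\mathcal F_2\subseteq\mathcal F_1$ with $\mu(\mathcal F_2)\ge\Lambda^{-4t}\mu(\mathcal F_1)$.

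(*second core*) This restriction may damage (4), so we enlarge the core once more. Choose $S_2$, disjoint from $S_1$, to maximize $\mu(\mathcal F_2[S_2])\Lambda^{|S_2|/4}$, and put $\mathcal F_3=\mathcal F_2[S_2]$. By maximality and (4),
$$\mu(\mathcal F_2)\le\Lambda^{|S_2|/4}\mu(\mathcal F_3)\le\Lambda^{-|S_2|/4}\mu(\mathcal F_1)\le\Lambda^{4t-|S_2|/4}\mu(\mathcal F_2).$$
Thus $|S_2|\le16t$ and $\mu(\mathcal F_3)\ge n^{-O(1)}$.

The set $S_2$ cuts each segment into at most $16t+1$ pieces. Again keep a longest piece. The new endpoints come from a fixed set of at most $18t$ vertices. Fixing them gives $\mathcal F_4\subseteq\mathcal F_3$ with $\mu(\mathcal F_4)\ge(18t)^{-2t}\mu(\mathcal F_3)$.

For nonempty $T$ disjoint from $S_1\cup S_2$, the maximality of $S_2$ now gives
$$\mu(\mathcal F_4[T])\le\Lambda^{-|T|/4}\mu(\mathcal F_3)\le(18t)^{2t}\Lambda^{-|T|/4}\mu(\mathcal F_4)\le q^{|T|}\mu(\mathcal F_4).$$
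So $\mathcal F_4$ is a cluster with core $S_1\cup S_2$. Its segments have at least $\ell/(2ts(16t+1))$ edges each, and their endpoints form the required chain. ∎

### A.3 Building a Necklace

Call a random vertex set *thin* if it always has $O(L)$ elements and is $q(\log\Lambda)^{O(1)}$-spread. The implied constants increase at each of the boundedly many steps below, but they do not depend on $n$ or on the cluster.

We have $\log L=O(\log\Lambda)$ and $q(\log\Lambda)^{O(1)}\to0$. So Lemma 12 lets us choose pairwise disjoint values of any bounded number of thin sets, with a thin union.

**Lemma 14.** For $1\le i\le j$ and $a>0$, there is a constant $C=C(i,a)$, which may depend on $t$ and $w$ but not on $C_0$, with the following properties. Let $\mathcal F$ be a cluster with core $S$ and weight at least $n^{-a}$.

(A) If $(u,v)$ is a $C\Lambda^{i-1}$-gap, then there is a random subdivision of $N_i(t)$ in $G$, with terminals $u,v$, whose interior is thin and disjoint from $S$.

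(B) If there is a $C\Lambda^{i-1}$-chain from $u$ to $v$, then there is a random subdivision of $N_{i+1}(t)$ in $G$, with terminals $u,v$, whose interior $U$ has two properties: $U\setminus S$ is thin, and $U\cap S$ consists of inner vertices of $P[u,v]$ for some $P\in\mathcal F$.

*Proof.* (*A for $i=1$*) Take $C=2t+1$, and draw $P\in\mathcal F$ with probability proportional to its weight. Then $P[u,v]$ is a subdivision of $N_1(t)$. Its interior avoids $S$ and is $q$-spread.

(*A implies B, for the same $i$ and $C$*) For each of the $t$ gaps of the chain, take $t$ copies of the random interior given by (A). Add the random set $V(P[u,v])\setminus S$, with $P$ drawn as above. These $t^2+1$ sets are thin. By Lemma 12, choose pairwise disjoint values of them with a thin union, together with a path $P$ and subdivisions that realize those values.

The chosen interiors avoid both $S$ and $V(P[u,v])\setminus S$, so they avoid all of $P[u,v]$. Replace each $P[a_k,b_k]$ by its $t$ subdivisions of $N_i(t)$. The remaining $t+1$ pieces of $P[u,v]$ serve as the subdivided odd-numbered spine edges. This gives a subdivision of $N_{i+1}(t)$ with both required properties.

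(*B for $i$ implies A for $i+1$*) Let $a',c$ be the constants of Lemma 13 for $a+1$. Set
$$C(i+1,a)=\max\{4t+2,\ c\,C(i,a')\}.$$
Repeatedly use Lemma 13 to remove a cluster from $\mathcal F$, as long as the remaining weight is at least $\mu(\mathcal F)/2\ge n^{-a-1}$. This gives disjoint clusters $\mathcal F_\sigma$ of total weight at least $\mu(\mathcal F)/2$. Each has weight at least $n^{-a'}$, a core $S_\sigma\supseteq S$, and a $C(i,a')\Lambda^{i-1}$-chain from $u$ to $v$.

Draw $\sigma$ with probability proportional to $\mu(\mathcal F_\sigma)$. If $T\subseteq S_\sigma$, then $\mathcal F_\sigma\subseteq\mathcal F[T]$. So for nonempty $T$ disjoint from $S$,
$$\Pr[T\subseteq S_\sigma]\le2\mu(\mathcal F[T])/\mu(\mathcal F)\le(2q)^{|T|}.$$

Given $\sigma$, draw a subdivision of $N_{i+1}(t)$ from (B), and let $U$ be its interior. The part $U\setminus S_\sigma$ avoids $S$ because $S\subseteq S_\sigma$. The part $U\cap S_\sigma$ avoids $S$ because $(u,v)$ is a gap of $\mathcal F$. Both parts have $O(L)$ vertices.

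Conditionally on $\sigma$, the set $U\setminus S_\sigma$ is $q'$-spread, where $q'=q(\log\Lambda)^{O(1)}$ does not depend on $\sigma$. For $T$ disjoint from $S$, summing over the possible values $T'$ of $T\cap S_\sigma$ gives
$$\Pr[T\subseteq U]\le\sum_{T'\subseteq T}(2q)^{|T'|}(q')^{|T\setminus T'|}=(2q+q')^{|T|}.$$
For every other $T$, this probability is zero. Hence $U$ is thin. ∎

*Proof of Lemma 9.* Let $a',c$ be the constants of Lemma 13 for $a=3$, and set $C_0=c\,C(j,a')$.

Suppose that $\Pr[D(G)>L]\ge1/n$. Then, for some vertices $u,v$, the paths from $u$ to $v$ have total weight at least $n^{-3}$. Lemma 13 with $\ell=L$ gives a cluster of weight at least $n^{-a'}$ with a $C(j,a')\Lambda^{j-1}$-chain. By Lemma 14(B), $G$ contains a subdivision of $N_{j+1}(t)$. This is impossible, since $\mathcal C$ is minor-closed and omits $N_{j+1}(t)$.

Therefore $\Pr[D(G)>L]<1/n$, and $\mathrm{RLt}(G)\le L+1=O(\Lambda^j)$. ∎

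## Appendix B: Proof of Corollary 4

All the listed classes are proper and minor-closed, so it suffices to find their nesting depths.

**Forests and Outerplanar Graphs.** Both classes contain all paths. Both omit $N_2(3)$, which contains a subdivision of $K_{2,3}$. Their depth is 1.

**Planar Graphs and Bounded Treewidth.** Every necklace is planar and has treewidth at most 2, so the depth is infinite.

**Bounded Pathwidth.** We show that $N_j(t)$ has pathwidth at most $2j-1$, with equality when $t>8j$. The depth for pathwidth at most $w$ is then $\lceil w/2\rceil$.

For the upper bound, sweep along the spine. At each bundle, keep its two ends in the bag while sweeping the interiors of its copies one at a time. By induction, all bags have size at most $2j$.

For the lower bound, we claim that every path decomposition of the interior of $N_j(t)$ has a bag of size at least $2j$. For $j=1$, the interior contains an edge. For $j>1$, suppose that all bags are smaller, and consider a bundle with ends $a,b$.

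The bags containing $a$ form an interval, and so do those containing $b$. The at most four end bags of these intervals contain fewer than $8j<t$ vertices in total. So the interior $U$ of some copy in the bundle avoids all four. The set $U$ is connected and has neighbors $a$ and $b$. The bags meeting $U$ therefore form an interval that meets both intervals and contains none of their ends. Hence all these bags contain $a$ and $b$. By induction, one of them also contains $2(j-1)$ vertices of $U$, a contradiction. ∎
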